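# Beyond Coverage: A Short Proof of a Corrected Fill Distance Guarantee for Constraint Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected coverage improvement (ECI) searches a satisfactory region by greedily covering it with balls of radius $r$. Malkomes et al. (2021) state that, for a known region, its fill distance is always within a factor 4 of optimal and eventually within a factor 2. We show that both assertions are false as printed, already on an interval. We then give a short, elementary proof of a corrected theorem with the same constants, for known compact regions in a finite-dimensional normed space. The correction confines the search to satisfactory points, and to uncovered ones while any remain. This alone yields the eventual factor 2. The factor 4 follows if the region is also a union of closed balls of radius $r$. On such regions, unmodified ECI attains the factor 4 as long as the optimal fill is at least $r/2$.

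## 1. Introduction

An engineer with performance thresholds on several objectives often wants a varied collection of designs that meet them all. Malkomes et al. (2021) formalize this task as *constraint active search* and propose the ECI policy for it. ECI selects the design expected to cover the most new satisfactory volume, and settles ties in favor of the design farthest from earlier samples.

Their main theoretical result, Theorem 3, compares the fill distance $h_n$ of the first $n$ samples with the smallest possible fill distance $\rho_n$. For a fixed and known satisfactory region, it asserts:

- **(A)** $h_n\le 4\rho_n$ for every $n$.
- **(B)** $h_n\le 2\rho_n$ for all sufficiently large $n$.

Unfortunately, covering volume does not always reduce distance. ECI can spend its samples outside the region, neglect a small remote component, or chase thin slivers forever. Both assertions fail for the policy as defined, so **we cannot prove the theorem at its printed strength**. We prove a corrected version instead.

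Our contributions are as follows:

- We prove (B), with an explicit threshold, on every known compact region for a *guarded* ECI. It samples only satisfactory points, and only uncovered ones while any remain.
- We prove (A) for guarded ECI when the region is also a union of closed $r$-balls. On these regions, unmodified ECI satisfies the same bound whenever $\rho_n\ge r/2$.
- We give three counterexamples, showing that neither part of the guard, nor the condition on the region, can simply be dropped.

The proof of the corrected theorem uses only the pigeonhole principle and one comparison of volumes. The original proof appears in a supplement to which we did not have access. We therefore make no line-by-line comparison with it, and cannot say whether it imposes further hypotheses. Our counterexamples concern the statement and policy in the main text.

## 2. Related Work

### 2.1. Farthest-First Traversal

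Gonzalez (1985) shows that repeatedly selecting the farthest point approximates the optimal fill within a factor 2. Pronzato & Zhigljavsky (2021) extend the analysis to approximately farthest points in compact sets. Our Lemma A.1 is the pigeonhole argument behind these results. Selecting only uncovered points, so that the samples stay separated, is also classical in the $k$-center literature (Hochbaum & Shmoys, 1985).

### 2.2. Greedy Covering

Rolfes & Vallentin (2017) analyze greedy volume covering in compact metric spaces where balls of equal radius have equal measure. Their Lemma 2.2 observes that a distant point leaves a small ball uncovered, which forces each step to gain at least that ball's volume. The volume comparison in our Theorem 2 is their idea, adapted to regions with boundary. Nogales Gómez et al. (2021) use the submodularity of covered volume to construct nested designs, with guarantees for an integrated coverage criterion.

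### 2.3. Constraint Active Search

The formulation, the policy and the constants 4 and 2 come from Malkomes et al. (2021). Siam et al. (2026) study coverage in objective space. Their acquisition function rewards only candidates that are optimistically predicted to be satisfactory, which resembles one part of our guard.

## 3. Fill Distance of Constraint Active Search

### 3.1. Problem Statement

Equip $\mathbb R^d$ with any norm and with Lebesgue measure. Let $\mathcal X$ be a compact search space, $\mathcal S\subseteq\mathcal X$ a known nonempty compact satisfactory region, and $r>0$ the resolution. These assumptions apply to all our theorems. Any such $\mathcal S$ arises by thresholding the objective $-\operatorname{dist}(\cdot,\mathcal S)$ at zero.

Write $\mathbb N_s(x)$ for the open ball of radius $s$ about $x$ in $\mathbb R^d$, and $v(s)=v(1)s^d$ for its volume. For samples $\mathbf X_n=\{x_1,\dots,x_n\}$ with $n\ge1$, the attained and optimal fill distances are

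$$
h_n=\max_{z\in\mathcal S}\operatorname{dist}(z,\mathbf X_n),\qquad
\rho_n=\min_{\mathbf Y\in\mathcal X^n}\max_{z\in\mathcal S}\operatorname{dist}(z,\mathbf Y).
$$

Both are nonincreasing, and $\rho_n\to0$ by compactness. Hence

$$
n^*=\min\{n:2\rho_n<r\}
$$

is finite. We set $\mathbf X_0=\emptyset$ and $\operatorname{dist}(x,\emptyset)=\infty$.

The following is a form of the interior corkscrew condition (Jerison & Kenig, 1982).

**Definition 3.1** (Thickness)**.** For $\kappa\ge1$, the region $\mathcal S$ is *$\kappa$-thick* if, for every $z\in\mathcal S$ and $0<a\le r$, some $y$ satisfies

$$
\|y-z\|\le\kappa a\quad\text{and}\quad\mathbb N_a(y)\subseteq\mathcal S.
$$

A union of closed $r$-balls is 1-thick: if $z$ lies in the ball centered at $c$, take $y=z+(a/r)(c-z)$. A finite union of axis-parallel boxes with sides at least $2r$ is therefore 1-thick in the maximum norm, and $\sqrt d$-thick in the Euclidean norm. Neither convexity nor connectedness is required.

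### 3.2. Guarded Expected Coverage Improvement

After $t$ samples, the uncovered region and the acquisition function are

$$
U_t=\{z\in\mathcal S:\operatorname{dist}(z,\mathbf X_t)\ge r\},\qquad
\alpha_t(x)=\operatorname{Vol}\big(\mathbb N_r(x)\cap U_t\big).
$$

No expectation appears because $\mathcal S$ is known. We call $\alpha_t(x)$ the *gain* of $x$.

The next sample $x_{t+1}$ maximizes the gain over a candidate set $C_t$. Among the maximizers, it is one farthest from $\mathbf X_t$. Remaining ties are arbitrary, and any resulting sequence is a *run*. We distinguish three policies.

| Policy | Candidate set $C_t$ |
|---|---|
| ECI, as published | $\mathcal X$ |
| Restricted ECI | $\mathcal S$ |
| Guarded ECI | $U_t$ if it is nonempty, otherwise $\mathcal S$ |

In each case $U_t\subseteq C_t$. The maxima exist because $C_t$ is compact and $\alpha_t$ is continuous. The guard enforces the convention that motivates the resolution parameter: a design within distance $r$ of an earlier one is redundant.

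### 3.3. Theoretical Analysis

The results below hold for every run and are proved in Supplement A. The first controls the fill at scales below $r$.

**Theorem 1.** Guarded ECI satisfies $\min\{h_n,r\}\le2\rho_n$ for every $n\ge1$.

The second controls the fill at scales above $r$. It needs thickness, but no guard.

**Theorem 2.** If $\mathcal S$ is $\kappa$-thick, each of the three policies satisfies

$$
h_n\le r+(1+\kappa)\rho_n\qquad\text{for every }n\ge1.
$$

Together they give the corrected form of the published theorem.

**Theorem 3.** Guarded ECI satisfies $h_n\le2\rho_n$ for all $n\ge n^*$. If $\mathcal S$ is $\kappa$-thick, then

$$
h_n\le(3+\kappa)\rho_n
$$

holds for all $n\ge1$ under guarded ECI, and for $1\le n<n^*$ under the other two policies. In particular, guarded ECI satisfies both (A) and (B) when $\mathcal S$ is a union of closed $r$-balls.

We can also say exactly when restricting the search to $\mathcal S$ is enough for (B).

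**Proposition 4.** A run of restricted ECI satisfies (B) if and only if $\alpha_m$ vanishes on $\mathcal S$ for some finite $m$.

## 4. Counterexamples

Unless stated otherwise, the examples use Euclidean distance and $r=1$.

### 4.1. Sampling Outside the Region

Let $\mathcal X=[0,9]$ and $\mathcal S=[0,2]$, a single closed $r$-ball. Published ECI must begin at $1$. All later gains vanish, so the tie-breaking rule selects the farthest point of $\mathcal X$ at every subsequent step.

The policy takes $9$, then $5$, then $3$ and $7$ in some order, then $0,2,4,6,8$ in some order. From there it bisects the gaps one level at a time. For $n=9\cdot2^k+1$ with $k\ge0$, the samples form the grid of spacing $2^{-k}$, so $h_n=2^{-k-1}$. Since $\rho_n=1/n$,

$$
\frac{h_n}{\rho_n}=\frac{9\cdot2^k+1}{2^{k+1}}>\frac92.
$$

Thus **every run of published ECI on this instance violates both (A) and (B)**. These runs never select a covered point while an uncovered point of $\mathcal X$ remains, so avoiding covered points is not enough by itself.

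### 4.2. A Small Remote Component

Let $\mathcal X=\mathcal S=[0,8]\cup[L,L+1]$ with $L\ge10$. Only points of $[1,7]$ can have the full gain 2. After one of them is sampled, $[0,8]$ still contains an uncovered interval of length at least 3, whose midpoint has full gain.

Under all three policies, the first two samples therefore lie in $[1,7]$, and $h_2\ge L-6$. The centers $4$ and $L$ show that $\rho_2\le4$. Hence

$$
h_2/\rho_2\ge(L-6)/4,
$$

and no constant can replace 4 in (A) for general regions.

This region is $2L$-thick: choose $y$ in the component of $z$ if $a\le1/2$, and $y=4$ otherwise. The linear growth in $\kappa$ in Theorem 3 is thus unavoidable.

The discretized policy, which counts points instead of volume, fails in the same way. Take $\mathcal X=\mathcal S=\{0,1,3,4,L\}$ and $r=3/2$. The first two samples avoid $L$, so $h_2\ge L-4$ while $\rho_2\le3$.

### 4.3. Coverage That Never Finishes

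One might hope that thickness and restriction to $\mathcal S$ suffice together. The next result, proved in Supplement B, rules this out.

**Proposition 5.** There is a compact union of closed unit discs $\mathcal X=\mathcal S\subset\mathbb R^2$ on which some run of published ECI has $h_n\ge1$ for every $n$. Each step of this run after the first is forced.

Here published and restricted ECI coincide. Since $\rho_n\to0$, both (A) and (B) fail, and the samples are not even dense in $\mathcal S$.

## 5. The Guarantee in Practice

Every design covers $\mathcal S$ with closed balls whose radius is its fill, so $\operatorname{Vol}(\mathcal S)\le n\,v(\rho_n)$. It follows that $n<n^*$ whenever

$$
n\le 2^d\,\operatorname{Vol}(\mathcal S)/v(r).
$$

On a known union of closed $r$-balls, published ECI therefore keeps its factor 4 for all such budgets. For larger budgets, the guard restores the guarantee at the cost of a membership test and a distance test per candidate.

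## 6. Conclusion and Future Work

The published fill distance guarantee for ECI is false without further conditions. For guarded ECI on a known compact union of closed $r$-balls, both of its constants are valid and follow from two elementary inequalities. Two questions remain.

**Sharpness:** We do not know whether 4 is the best constant for guarded ECI on these regions.

**Unknown regions:** Like the original statement, our results assume that $\mathcal S$ is known. An analysis under a changing posterior would also have to control errors in the estimated region.

## Supplement A. Proofs of the Guarantees

**Lemma A.1.** If $n+1$ points of $\mathcal S$ have pairwise distances at least $\delta$, then $\delta\le2\rho_n$.

*Proof.* Some $n$ closed balls of radius $\rho_n$ cover $\mathcal S$, and two of the points lie in the same ball. ∎

In the next two proofs, $z\in\mathcal S$ is a point with $\operatorname{dist}(z,\mathbf X_n)=h_n$.

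**Proof of Theorem 1.** Let $t<n$. If $U_t\neq\emptyset$, the guard gives $\operatorname{dist}(x_{t+1},\mathbf X_t)\ge r$. Otherwise all gains vanish, and tie-breaking gives $\operatorname{dist}(x_{t+1},\mathbf X_t)=h_t\ge h_n$. Apply Lemma A.1 to $x_1,\dots,x_n,z$ with $\delta=\min\{h_n,r\}$. ∎

**Proof of Theorem 2.** Write $h_n=r+(1+\kappa)s$. We must show that $s\le\rho_n$, and may assume $s>0$.

Put $a=\min\{s,r\}$. Thickness provides a ball $\mathbb N_a(y)\subseteq\mathcal S$ with $\|y-z\|\le\kappa a$, so

$$
\operatorname{dist}(y,\mathbf X_n)\ge h_n-\kappa a\ge r+a.
$$

Hence $\mathbb N_a(y)\subseteq U_t$ for all $t\le n$. At each of the first $n$ steps, $y$ was therefore a candidate with gain at least $v(a)$, and the selected point gained at least as much.

*Case $s\le r$.* The gains are volumes of disjoint subsets of $\mathcal S$. Thus

$$
n\,v(s)\le\operatorname{Vol}(\mathcal S)\le n\,v(\rho_n),
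$$

and $s\le\rho_n$.

*Case $s>r$.* At each step, both $y$ and the selected point had the largest possible gain $v(r)$. Tie-breaking gives, for $t<n$,

$$
\operatorname{dist}(x_{t+1},\mathbf X_t)\ge\operatorname{dist}(y,\mathbf X_n)\ge h_n-\kappa r=2s+(\kappa-1)(s-r)\ge2s.
$$

Each $x_{t+1}$ lies in $\mathcal S$, because $\mathcal S$ is closed and contains almost all of $\mathbb N_r(x_{t+1})$. Lemma A.1, applied to $x_1,\dots,x_n,y$, gives $s\le\rho_n$. ∎

**Proof of Theorem 3.** If $n\ge n^*$, then $2\rho_n<r$, and Theorem 1 gives $h_n\le2\rho_n$ for guarded ECI. If $n<n^*$, then $r\le2\rho_n$, and on a $\kappa$-thick region Theorem 2 gives $h_n\le(3+\kappa)\rho_n$ for all three policies. ∎

**Proof of Proposition 4.** If (B) holds, then eventually $h_n<r$, so $U_n=\emptyset$ and all gains vanish.

Conversely, let $m$ be the first index at which $\alpha_m$ vanishes on $\mathcal S$. The first $m$ samples had positive gain, so they are distinct. Let $\sigma>0$ be their least pairwise distance, with $\sigma=\infty$ if $m\le1$. Gains never increase, so every later sample is a farthest point of $\mathcal S$. As in the proof of Theorem 1, Lemma A.1 gives $\min\{h_n,\sigma\}\le2\rho_n$. Since $\rho_n\to0$, (B) follows. ∎

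## Supplement B. Proof of Proposition 5

We construct $1/2=\ell_1>\ell_2>\cdots$ tending to zero. Put $c_0=(0,0)$ and $c_k=(\ell_k,0)$, and let $D(c)$ be the closed unit disc centered at $c$. The region

$$
\mathcal X=\mathcal S=\bigcup_{k\ge0}D(c_k)
$$

is compact because the set of centers is compact. Its diameter is less than 3.

We choose the $\ell_k$ so that $c_0,c_1,c_2,\dots$ is a run. This suffices, since $(0,1)\in\mathcal S$ has distance at least 1 from every $c_k$. The first sample $c_0$ is admissible because it has full gain.

Suppose $\ell_1,\dots,\ell_k$ are fixed. Write $\ell=\ell_k$ and $\varepsilon=\ell_{k+1}$, and require $\varepsilon\le\ell/6$. After sampling $c_0,\dots,c_{k-1}$, the uncovered region is, up to a null set, the disjoint union of

$$
P=D(c_k)\setminus\bigcup_{j<k}D(c_j)
\quad\text{and}\quad
R=\mathcal S\setminus\bigcup_{j\le k}D(c_j).
$$

Any other candidate has the form $c_k+w$ with $0<\delta:=\|w\|\le3$, and

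$$
\alpha_k(c_k+w)-\alpha_k(c_k)
=\operatorname{Vol}\big(R\cap D(c_k+w)\big)-\operatorname{Vol}\big(P\setminus D(c_k+w)\big).\tag{1}
$$

We show that this is negative once $\varepsilon$ is small enough.

**Area lost.** The points $c_k\pm(0,1)$ lie outside every closed disc $D(c_j)$ with $j<k$. Hence, for some $\eta\in(0,1)$, the set $P$ contains $c_k+\lambda u$ for all $\lambda\in[1-\eta,1]$ and $u\in A$. Here $A$ is the set of unit vectors within angle $\eta$ of $\pm(0,1)$.

Such a point lies outside $D(c_k+w)$ if $\lambda>1+\langle w,u\rangle$. For fixed $u$, these values of $\lambda$ form an interval of length

$$
\min\{\eta,(-\langle w,u\rangle)_+\}\ge\frac{\eta}{3}\,(-\langle w,u\rangle)_+.
$$

Integrating in polar coordinates and using $A=-A$ gives

$$
\operatorname{Vol}\big(P\setminus D(c_k+w)\big)
\ge\frac{\eta(1-\eta)}6\int_A|\langle w,u\rangle|\,du
\ge b\,\delta.\tag{2}
$$

A constant $b>0$ exists because the integral is a norm in $w$. It depends only on $\ell_1,\dots,\ell_k$.

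**Area gained.** Every $p=(p_1,p_2)\in R\cap D(c_k+w)$ satisfies

$$
1<\|p\|\le1+\varepsilon,\qquad 1<\|p-c_k\|\le1+\delta.
$$

If $\delta>\ell/6$, the first annulus alone has area at most $3\pi\varepsilon\le60\varepsilon\delta/\ell$.

If $\delta\le\ell/6$, the map $F(p)=(\|p\|^2,\|p-c_k\|^2)$ sends these points into the rectangle $[1,1+3\varepsilon]\times[1,1+3\delta]$. Subtracting its two coordinates gives $|2\ell p_1-\ell^2|\le\ell/2$. Thus $|p_1|\le1/2$, and since $\|p\|>1$, we have $|p_2|\ge1/2$.

On each of the half-planes $p_2>0$ and $p_2<0$, the map $F$ is injective. At the points in question, its Jacobian determinant has absolute value $4\ell|p_2|\ge2\ell$. Their total area is therefore at most $2\cdot9\varepsilon\delta/(2\ell)$. In both cases,

$$
\operatorname{Vol}\big(R\cap D(c_k+w)\big)\le60\,\varepsilon\delta/\ell.\tag{3}
$$

**Choice of the next center.** Take any

$$
0<\ell_{k+1}<\min\{\ell_k/6,\ b\,\ell_k/60\}.
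$$

By (2) and (3), the difference (1) is negative for every other candidate, however the later, smaller $\ell_j$ are chosen. Thus $c_k$ is the unique maximizer of $\alpha_k$. This choice also ensures $\ell_k\to0$, which completes the construction. ∎
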